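\documentclass[prl,aps,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\smallskip\noindent\textit{#1.}~}{\hfill$\square$\par\smallskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\density}{\mathscr{D}}
\newcommand{\CPTP}{\mathrm{CPTP}}
\newcommand{\CP}{\mathrm{CP}}
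\newcommand{\Dreg}{D^{\inf,\infty}(\cN\|\cM)}

\begin{document}

\title{A short proof of the adversarial quantum Stein's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The adversarial quantum Stein's lemma of Fang, Fawzi and Fawzi determines how well two finite-dimensional channels can be told apart when an adaptive adversary supplies the inputs. At every fixed type-I error in $(0,1)$, the type-II error exponent is the regularized minimum output channel divergence. We give a short proof of this theorem, including the strong converse and the optimality of non-adaptive adversaries. The key is an operator inequality that lets the derivative of the matrix logarithm serve as a likelihood ratio. It yields an explicit measurement separating two compact convex sets of states, with a loss that is logarithmic in their relative entropy and independent of the dimension. The exponent is then identified without R\'enyi divergences, minimax theorems, pinching or permutation symmetry. The same argument bounds the speed of the regularization. With standard tools, this gives semidefinite programs of polynomial size that approximate the exponent when the input and output dimensions are fixed.
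\end{abstract}

\maketitle

Deciding which of two processes produced a collection of quantum systems is a basic task of quantum information theory. When each process emits independent copies of a known state, the quantum Stein's lemma gives the answer: if the type-I error is held fixed, the type-II error decays exponentially, at a rate equal to the relative entropy~\cite{HP91,ON00}. An untrusted device need not behave so simply. Its maker can choose the inputs of the underlying channel, collect what leaks to the environment, and use it to prepare later inputs.

Brand\~ao, Harrow, Lee and Peres studied the classical form of this problem~\cite{BHLP20}. Fang, Fawzi and Fawzi formulated and solved it for quantum channels~\cite{FFF25}. Their proof reduces the task to pairs of states by a minimax theorem, establishes chain rules for measured and sandwiched R\'enyi divergences, and lets the R\'enyi order tend to one after regularization. It draws on their generalized asymptotic equipartition property~\cite{FFF24} and the machinery behind it, which includes variational formulas for divergences between sets and spectral estimates for permutation-invariant operators. Later work treats other error exponents~\cite{FH25} and games with parallel channel uses in which both players supply inputs~\cite{FCCGH26}. Gao recently gave a short proof of the generalized quantum Stein's lemma~\cite{Gao26}, but there the null hypothesis is a single i.i.d.\ state, whereas here the adversary controls both hypotheses.

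The classical argument of~\cite{BHLP20} is much shorter than the quantum one. Take the pair $(p,q)$ that minimizes the relative entropy between the two convex sets of output distributions. Optimality in $p$ shows that $\log(p/q)$ has a large mean throughout the first set. Optimality in $q$ shows that $p/q$ has mean at most one throughout the second. Both facts survive conditioning on the past, so the likelihood ratio test defeats every adaptive adversary. For quantum states, the two optimality conditions concern different operators: a difference of logarithms and a derivative of the logarithm. Can a single observable do both jobs?

This work shows that it can, at a cost that disappears on long blocks. We compare the two operators by an inequality whose proof takes a few lines. We then use the resulting observable twice, first across independent runs of a strategy and then along a single run. Apart from textbook facts about the matrix logarithm and the relative entropy, the only result we cite to identify the exponent is the Stein's lemma for two states.

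\smallskip
\paragraph{The adversarial setting.---}
We use the model of~\cite{FFF25}. All systems are finite-dimensional, logarithms are natural, and $\density(A)$ is the set of states on $A$. Let $\cN\in\CPTP(A\!:\!B)$ be a channel and $\cM\in\CP(A\!:\!B)$ a completely positive map, with Stinespring dilations $\cU,\cV\in\CP(A\!:\!BE)$. An \emph{adaptive strategy} with $n$ rounds consists of updates $\cP^i\in\CPTP(R_{i-1}E_{i-1}\!:\!A_iR_i)$. Here $R_0$ and $E_0$ are trivial, and the other memories $R_i$ are arbitrarily large. When the strategy is run with a map $\cL\in\CP(A\!:\!BE)$, the tester receives the operator
\begin{align*}
\tr_{R_nE_n}\circ\,\cL\circ\cP^n\circ\cdots\circ\cL\circ\cP^1
\end{align*}
on $B_1\cdots B_n$. Let $\sS_n(\cL)$ be the closure of the set of these operators. The two hypotheses are
\begin{align*}
\sA_n:=\sS_n(\cU),\qquad \sB_n:=\sS_n(\cV).
\end{align*}
A \emph{non-adaptive strategy} prepares all inputs in advance. This gives the subsets
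\begin{align*}
\sA_n'&:=\cN^{\ox n}(\density(A^n))=\sS_1(\cU^{\ox n}),\\
\sB_n'&:=\cM^{\ox n}(\density(A^n))=\sS_1(\cV^{\ox n}).
\end{align*}

Write $h_{\sC}(X):=\sup_{\omega\in\sC}\tr[\omega X]$ for the support function of a set $\sC$. The optimal worst-case type-II error for two sets is
\begin{align*}
\beta_\ve(\sA\|\sB):=\inf_{0\le M\le I}\{h_{\sB}(M):h_{\sA}(I-M)\le\ve\}.
\end{align*}
Taking closures changes neither quantity. We abbreviate $\beta_{n,\ve}:=\beta_\ve(\sA_n\|\sB_n)$ and $\beta'_{n,\ve}:=\beta_\ve(\sA'_n\|\sB'_n)$, so that $\beta'_{n,\ve}\le\beta_{n,\ve}$.

\smallskip
\paragraph{Adversarial quantum Stein's lemma.---}
Let $D(\rho\|\sigma):=\tr[\rho(\log\rho-\log\sigma)]$, with the value $+\infty$ unless the support of $\sigma$ contains that of $\rho$. For sets, $D(\sA\|\sB)$ is the infimum over $\rho\in\sA$ and $\sigma\in\sB$. The minimum output channel divergence of $k$ copies, and its regularization, are
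\begin{align*}
D_k:=D(\sA'_k\|\sB'_k),\qquad \Dreg:=\lim_{k\to\infty}\frac{D_k}{k}.
\end{align*}

\begin{theorem}(Adversarial quantum Stein's lemma~\cite{FFF25}.)\label{thm:stein}
For all $\cN\in\CPTP(A\!:\!B)$, $\cM\in\CP(A\!:\!B)$ and $\ve\in(0,1)$,
\begin{align}\label{eq:stein}
\lim_{n\to\infty}-\frac1n\log\beta_{n,\ve}=\Dreg,
\end{align}
where $+\infty$ is allowed. The same holds for $\beta'_{n,\ve}$, so non-adaptive strategies attain the exponent. For fixed $|A|$ and $|B|$, the exponent is determined up to additive error $\delta$ by a semidefinite program whose size is polynomial in $1/\delta$ and the bit length of $\cM$.
\end{theorem}

The limit does not depend on $\ve$, which is the strong converse property. Proposition~\ref{prop:sdp} in the Supplemental Materials makes the last assertion quantitative and also covers maps with irrational entries.

\smallskip
\paragraph{Witnesses and proof of Theorem~\ref{thm:stein}.---}
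The following definition records what we need from a likelihood ratio. Let $\sA$ be a set of states, $\sB$ a set of positive semidefinite operators, $\gamma\in\mathbb R$ and $s>0$. Call $W>0$ a \emph{$(\gamma,s)$-witness} for $(\sA,\sB)$ if
\begin{align*}
h_{\sB}(W)\le1\quad\text{and}\quad h_{\sA}(W^{-s})\le e^{-s\gamma}.
\end{align*}
Such operators occur in the variational formulas for measured divergences~\cite{BFT17,FFF24}. They have two immediate uses.

First, a witness bounds the relative entropy. Measure $\rho\in\sA$ and $\sigma\in\sB$ in an eigenbasis of $W$, with eigenvalues $w_x$, to get weights $p_x$ and $q_x$. Since $\sum_xq_xw_x\le1$, data processing, Gibbs' inequality and Jensen's inequality give in turn
\begin{align}
D(\rho\|\sigma)&\ge\sum_xp_x\log\frac{p_x}{q_x}\ge\sum_xp_x\log w_x\notag\\
&\ge-\frac1s\log\sum_xp_xw_x^{-s}\ge\gamma.\label{eq:entropy}
\end{align}

Second, a witness gives a test. For $\theta\in\mathbb R$, let $M$ be the spectral projector of $W$ for $[e^\theta,\infty)$. Then $M\le e^{-\theta}W$ and $I-M\le e^{s\theta}W^{-s}$, so
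\begin{align}\label{eq:test}
h_{\sB}(M)\le e^{-\theta},\qquad h_{\sA}(I-M)\le e^{-s(\gamma-\theta)}.
\end{align}

Our main lemma says that Eq.~\eqref{eq:entropy} is almost tight. Put
\begin{align*}
g(r):=r-2-\log(1+2r).
\end{align*}

\begin{lemma}(Existence of witnesses.)\label{lem:witness}
Let $\sA$ be a set of states and $\sB$ a set of positive semidefinite operators of trace at most one, both nonempty, compact and convex. For every finite $r$ with $0\le r\le D(\sA\|\sB)$, the pair $(\sA,\sB)$ has a $(g(r),s)$-witness for some $s>0$.
\end{lemma}

The witness is $W=(I+rT)/(1+2r)$, where
\begin{align}\label{eq:T}
T:=\frac{d}{dt}\log(Q+tP)\Big|_{t=0}
\end{align}
and $(P,Q)$ is the closest pair once a small multiple of $I$ has been added to both sets. If $P$ and $Q$ commute, then $T$ is the likelihood ratio $PQ^{-1}$. In general, the next inequality links the two optimality conditions.

\begin{lemma}(Likelihood ratio inequality.)\label{lem:log}
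For all $P,Q>0$ and $c\ge0$, the operator $T$ in Eq.~\eqref{eq:T} satisfies
\begin{align*}
\frac{c}{1+c}\,(\log P-\log Q)\le\log(I+cT).
\end{align*}
\end{lemma}

The last lemma expresses that an adversary, conditioned on the past, is still an adversary.

\begin{lemma}(Conditioning.)\label{lem:cond}
For any $\cL\in\CP(A\!:\!BE)$, the sets $\sS_n=\sS_n(\cL)$ are compact and convex. For all $X\ge0$ on $B^n$ and $Y\ge0$ on $B^m$,
\begin{align*}
h_{\sS_{n+m}}(X\ox Y)\le h_{\sS_n}(X)\,h_{\sS_m}(Y).
\end{align*}
\end{lemma}

In particular, if $W$ is a $(\gamma,s)$-witness for $m$ rounds, then $W^{\ox\ell}$ is an $(\ell\gamma,s)$-witness for $m\ell$ rounds. The three lemmas are proved in the Supplemental Materials. We now deduce Eq.~\eqref{eq:stein} in full.

Multiplying $\cM$ by $c>0$ shifts all the exponents by $-\log c$. We may therefore assume that $\cM$ does not increase the trace. Then $\beta_{n,\ve}$ and $\beta'_{n,\ve}$ are at most one. They are also nonincreasing in $n$, since the tester can ignore the last output. As in~\cite{FFF25}, the two parts of the proof are named from the adversary's point of view.

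\emph{1) Achievable part.} Take $\rho\in\sA'_k$ and $\sigma\in\sB'_k$ with $D(\rho\|\sigma)<\infty$, and let $\ell=\lceil n/k\rceil$. The adversary can repeat the corresponding inputs, so $\beta'_{n,\ve}\ge\beta'_{k\ell,\ve}\ge\beta_\ve(\rho^{\ox\ell}\|\sigma^{\ox\ell})$. The Stein's lemma for two states bounds the exponent by $D(\rho\|\sigma)/k$. Hence
\begin{align}\label{eq:upper}
\limsup_{n\to\infty}-\frac1n\log\beta'_{n,\ve}\le\inf_k\frac{D_k}{k}.
\end{align}

\emph{2) Converse part.} We first use a witness across independent runs. Fix $k,m\ge1$ and a finite $r\in[0,D_k]$. Lemma~\ref{lem:witness} gives a $(g(r),s)$-witness $W$ for $(\sA'_k,\sB'_k)$, that is, for one round with $\cU^{\ox k}$ and $\cV^{\ox k}$. By Lemma~\ref{lem:cond}, $W^{\ox m}$ is an $(mg(r),s)$-witness for $m$ rounds with these maps.

Now $k$ copies of an $m$-round strategy, run side by side, form an $m$-round strategy for the $k$-th tensor power. So for $\rho\in\sA_m$ and $\sigma\in\sB_m$, grouping the outputs by round gives $\rho^{\ox k}\in\sS_m(\cU^{\ox k})$ and $\sigma^{\ox k}\in\sS_m(\cV^{\ox k})$. By Eq.~\eqref{eq:entropy}, $kD(\rho\|\sigma)=D(\rho^{\ox k}\|\sigma^{\ox k})\ge mg(r)$. Thus
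\begin{align}\label{eq:across}
\frac1mD(\sA_m\|\sB_m)\ge\frac{g(r)}{k}.
\end{align}
Let $0<R<\limsup_kD_k/k$. We may take $r=kR$ for infinitely many $k$, and $g(kR)/k\to R$. Therefore $D(\sA_m\|\sB_m)\ge mR$ for every $m$.

We next use a witness along one run. Fix $m$. Lemma~\ref{lem:witness} now gives a $(\gamma,s')$-witness $Z$ for $(\sA_m,\sB_m)$, with $\gamma=g(mR)$. By Lemma~\ref{lem:cond}, $Z^{\ox\ell}$ is an $(\ell\gamma,s')$-witness for $(\sA_{m\ell},\sB_{m\ell})$. The test in Eq.~\eqref{eq:test} with $\theta=\ell(\gamma-1)$ has type-I error at most $e^{-s'\ell}$ and type-II error at most $e^{-\ell(\gamma-1)}$. For large $n$ and $\ell=\lfloor n/m\rfloor$, it follows that
\begin{align*}
\beta_{n,\ve}\le\beta_{m\ell,\ve}\le e^{-\ell(g(mR)-1)}.
\end{align*}
Since $(g(mR)-1)/m\to R$ as $m\to\infty$, and $R$ was arbitrary,
\begin{align}\label{eq:lower}
\liminf_{n\to\infty}-\frac1n\log\beta_{n,\ve}\ge\limsup_{k\to\infty}\frac{D_k}{k}.
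\end{align}
This also holds when the right side is zero, because $\beta_{n,\ve}\le1$.

As $\beta'_{n,\ve}\le\beta_{n,\ve}$, Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} show that both error exponents and $\lim_kD_k/k$ exist and equal $\inf_kD_k/k$. This proves Eq.~\eqref{eq:stein} and its non-adaptive version.

\smallskip
\paragraph{Speed of the regularization.---}
We keep the assumption that $\cM$ does not increase the trace. Since $D_m\ge D(\sA_m\|\sB_m)$, letting $m\to\infty$ in Eq.~\eqref{eq:across} gives $\Dreg\ge g(r)/k$ for every finite $r\in[0,D_k]$. If $D_k=\infty$, the exponent is therefore infinite. Otherwise, taking $r=D_k$ gives
\begin{align}\label{eq:rate}
0\le\frac{D_k}{k}-\Dreg\le\frac{2+\log(1+2D_k)}{k}.
\end{align}
So it suffices to compute $D_k$ up to an additive constant for one moderate value of $k$. The Supplemental Materials do this with known semidefinite programming tools, which completes the proof of Theorem~\ref{thm:stein}.

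\smallskip
\paragraph{Discussion.---}
We have proved the adversarial quantum Stein's lemma with a likelihood ratio test: the tester measures one fixed observable on each block and compares the product of the outcomes with a threshold. The plan of combining a closest pair with conditioning comes from~\cite{BHLP20}. Submultiplicativity of support functions is the central hypothesis of~\cite{FFF24}. Our use of independent runs adapts the step in~\cite{FFF25} that passes from the measured to the sandwiched chain rule. The derivative of the logarithm is familiar from optimality conditions for the relative entropy of entanglement~\cite{VP98,FG11}. Its order properties are exploited in~\cite{Aud14}, and it is used to analyze decoding measurements in~\cite{CL25}.

What we add is Lemma~\ref{lem:log} and the explicit, dimension-free witness it produces. We know of no earlier statement of either. They require no symmetry, so they apply directly to the adaptive sets, and no chain rule is needed. The R\'enyi chain rules and the relative entropy accumulation theorem of~\cite{FFF25} are separate results, which we have not reproved. It would be interesting to know whether explicit witnesses improve the finite-size term in the latter.

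\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}

\begin{center}
\textbf{\large Supplemental Materials}
\end{center}

We list the standard facts that we use, prove the three lemmas, and construct the semidefinite program of Theorem~\ref{thm:stein}.

\section{Preliminaries}

The relative entropy between a state and a positive semidefinite operator is additive under tensor products, is jointly lower semicontinuous, and does not increase under measurements~\cite{OP93}. We use the same formula for $D(P\|Q)$ when $P>0$ is not normalized.

The Stein's lemma for two states~\cite{HP91,ON00} says that if $D(\rho\|\sigma)<\infty$ and $\ve\in(0,1)$, then
\begin{align*}
\lim_{\ell\to\infty}-\frac1\ell\log\beta_\ve(\rho^{\ox\ell}\|\sigma^{\ox\ell})=D(\rho\|\sigma).
\end{align*}
By rescaling, it also holds for unnormalized $\sigma$.

On positive definite operators, inversion reverses the operator order, and the logarithm is operator monotone and operator concave~\cite{Bha97}. The derivative of the logarithm at $Q>0$ is
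\begin{align*}
\cT_Q(H):=\frac{d}{dt}\log(Q+tH)\Big|_{t=0}=\int_0^\infty(Q+uI)^{-1}H(Q+uI)^{-1}\,du.
\end{align*}
The integral shows that $\cT_Q$ preserves the operator order and positive definiteness, that $\cT_Q(Q)=I$, and that $\tr[K\,\cT_Q(H)]=\tr[H\,\cT_Q(K)]$.

\section{Witnesses}

\subsection{Proof of the likelihood ratio inequality}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
For $t\ge0$, let $F(t):=\log(Q+tP)$, so that $F'(t)=\cT_{Q+tP}(P)>0$. We have
\begin{align*}
tF'(t)\le\cT_{Q+tP}(Q+tP)=I\qquad\text{and}\qquad F'(t)\le F'(0)=T,
\end{align*}
the second by operator concavity. Equivalently, $F'(t)^{-1}\ge tI$ and $F'(t)^{-1}\ge T^{-1}$. Adding $c$ times the first bound to the second gives $(1+c)F'(t)^{-1}\ge ctI+T^{-1}$. Inverting and multiplying by $c$, we get
\begin{align*}
\frac{c}{1+c}F'(t)\le c\,(ctI+T^{-1})^{-1}=\frac{d}{dt}\log(I+ctT).
\end{align*}
Integrate over $t\in[0,1]$ and use $F(1)-F(0)=\log(Q+P)-\log Q\ge\log P-\log Q$.
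\end{proof}

\subsection{Construction of the witness}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Choose $\eta>0$ so small that $\eta\tr I\le1$ and
\begin{align}\label{eq:eta}
D(\rho\|\sigma+\eta I)\ge r-1\qquad\text{for all }\rho\in\sA,\ \sigma\in\sB.
\end{align}
This is possible: otherwise compactness would give a convergent sequence of counterexamples with $\eta\to0$, and lower semicontinuity would imply $D(\sA\|\sB)\le r-1$.

Let $(\rho_*,\sigma_*)$ minimize the smooth function $D(\rho+\eta I\|\sigma+\eta I)$ over $\sA\times\sB$, and set
\begin{align*}
P:=\rho_*+\eta I,\qquad Q:=\sigma_*+\eta I,\qquad L:=\log P-\log Q,\qquad T:=\cT_Q(P).
\end{align*}
The derivative of $D$ at $(P,Q)$ in the direction $(H,K)$ is $\tr[H(L+I)]-\tr[KT]$. As the sets are convex, it is nonnegative in the directions $(\rho-\rho_*,0)$ and $(0,\sigma-\sigma_*)$ for all $\rho\in\sA$ and $\sigma\in\sB$. This gives the first inequality in each of
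\begin{align}
\tr[\rho L]&\ge\tr[\rho_*L]\ge D(\rho_*\|Q)\ge r-1,\label{eq:optA}\\
\tr[\sigma T]&\le\tr[\sigma_*T]\le\tr[QT]=\tr P\le2.\label{eq:optB}
\end{align}
The rest of Eq.~\eqref{eq:optA} follows from $\tr[\rho_*\log(\rho_*+\eta I)]\ge\tr[\rho_*\log\rho_*]$ and Eq.~\eqref{eq:eta}. The rest of Eq.~\eqref{eq:optB} follows from $T>0$ and $\tr[Q\,\cT_Q(P)]=\tr[P\,\cT_Q(Q)]$.

Let $W:=(I+rT)/(1+2r)$. Eq.~\eqref{eq:optB} gives $h_{\sB}(W)\le1$. Lemma~\ref{lem:log} with $c=r$, together with Eq.~\eqref{eq:optA}, gives for every $\rho\in\sA$
\begin{align*}
\tr[\rho\log W]\ge\frac{r(r-1)}{r+1}-\log(1+2r)=g(r)+\frac{2}{r+1}.
\end{align*}
Finally, $W^{-s}=I-s\log W+O(s^2)$ in operator norm. Hence, for small enough $s>0$,
\begin{align*}
h_{\sA}(W^{-s})\le1-sg(r)-\frac{2s}{r+1}+O(s^2)\le1-sg(r)\le e^{-sg(r)}.
\end{align*}
So $W$ is a $(g(r),s)$-witness.
\end{proof}

\section{Proof of the conditioning lemma}

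\begin{proof}[Proof of Lemma~\ref{lem:cond}]
The set $\sS_n$ is closed by definition. Its elements are positive semidefinite with trace at most $\|\cL^\dagger(I)\|^n$, so it is compact. Convexity follows by tossing a coin, as in~\cite{FFF25}. Given two strategies, enlarge their memories to a common size, toss a biased coin in the first update, and keep the result in memory to select which strategy to follow. The output is the corresponding mixture of the two outputs.

For the inequality, fix a strategy with $n+m$ rounds. Let $\omega$ be the operator on $B^nR_nE_n$ after $n$ rounds, and put
\begin{align*}
\tau:=\tr_{B^n}\big[(X^{1/2}\ox I)\,\omega\,(X^{1/2}\ox I)\big]\ge0.
\end{align*}
The marginal of $\omega$ on $B^n$ lies in $\sS_n$, so $\tr\tau\le h_{\sS_n}(X)$. The remaining rounds, followed by the final partial trace, define a linear map $\Phi$ from $R_nE_n$ to $B^m$. It sends every state into $\sS_m$, because the adversary can prepare that state as part of its first update. Therefore
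\begin{align*}
\tr\big[(X\ox Y)(\mathrm{id}\ox\Phi)(\omega)\big]=\tr[Y\Phi(\tau)]\le(\tr\tau)\,h_{\sS_m}(Y)\le h_{\sS_n}(X)\,h_{\sS_m}(Y).
\end{align*}
Taking the supremum over strategies proves the claim.
\end{proof}

\section{Computing the Stein's exponent}

Eq.~\eqref{eq:rate} removes the regularization, and what remains is an application of known methods. We discretize Frenkel's integral, an idea of Ko{\ss}mann and Schwonnek~\cite{KS24}, and compress the program by symmetry, as in~\cite{FFF26}. We use two published results, neither of which enters the proof of Eq.~\eqref{eq:stein}.

\begin{enumerate}
\item[(a)] \emph{Frenkel's formula}~\cite[Theorem 6]{Fre23}, after a change of variables (see also~\cite{HT24}). For $\rho,\sigma\ge0$, with $(\cdot)_+$ denoting the positive part,
\begin{align*}
D(\rho\|\sigma)=\tr[\rho-\sigma]+\int_0^\infty\tr(\rho-e^u\sigma)_+\,du+\int_0^\infty e^{-u}\tr(\sigma-e^u\rho)_+\,du.
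\end{align*}

\item[(b)] \emph{Block diagonalization}~\cite{LPS17,FST22}. The permutation-invariant operators on $(\mathbb C^d)^{\ox k}$ form a space of dimension at most $(k+1)^{d^2}$, with the orbit sums of matrix units as a basis. There is a linear bijection from this space onto a direct sum of full matrix algebras that preserves positive semidefiniteness in both directions. For fixed $d$, its matrix can be computed in time polynomial in $k$.
\end{enumerate}

If $\cM=0$, the exponent is infinite. Otherwise, dividing $\cM$ by $\tr\cM(I)$ makes it trace nonincreasing and shifts the exponent by a known constant. For such a map, let $\pi:=I/|A|$ and let $e^{-\Lambda}$ be the smallest nonzero eigenvalue of $\cM(\pi)$. Put $J:=1+\lceil k\Lambda/\log2\rceil$, and let $S_k$ be the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&(\log2)\sum_{j=1}^J\tr Y_j\\
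\text{subject to}\quad&\rho,\sigma\in\density(A^k),\qquad Y_J=0,\\
&Y_j\ge0,\qquad Y_j\ge\cN^{\ox k}(\rho)-2^j\cM^{\ox k}(\sigma)\qquad(1\le j\le J).
\end{aligned}
\end{equation}

\begin{proposition}(Semidefinite approximation.)\label{prop:sdp}
Let $\cN\in\CPTP(A\!:\!B)$, and let $\cM\in\CP(A\!:\!B)$ be nonzero and trace nonincreasing. For every $k\ge1$, the program~\eqref{eq:sdp} is feasible if and only if $\Dreg<\infty$, and in that case
\begin{align}\label{eq:sdperror}
\left|\frac{S_k}{k}-\Dreg\right|\le\frac{3+\log(1+2k\Lambda)}{k}.
\end{align}
The program is equivalent to one of size $O(J(k+1)^{d^2})$, where $d=\max\{|A|,|B|\}$. For fixed $d$, the latter can be written down with a number of arithmetic operations polynomial in $k$ and $J$.
\end{proposition}

\begin{proof}
Let $\tr\rho=1\ge\tr\sigma$ in (a). The first and third terms then add up to a number in $[0,1]$, as noted for states in~\cite[Corollary 2.3]{Gao26}. The integrand of the second term is nonincreasing and lies in $[0,1]$. Comparing this integral with its Riemann sums of step $\log2$ gives
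\begin{align}\label{eq:riemann}
\Sigma\le D(\rho\|\sigma)\le\Sigma+2,\qquad\text{where}\quad\Sigma:=(\log2)\sum_{j\ge1}\tr(\rho-2^j\sigma)_+.
\end{align}
Recall that $\tr H_+=\min\{\tr Y:Y\ge0,\ Y\ge H\}$. For feasible inputs in~\eqref{eq:sdp}, the constraint $Y_J=0$ makes all terms with $j\ge J$ vanish in the sum $\Sigma$ of the two outputs. Minimizing over the $Y_j$ thus gives exactly this sum. So feasibility implies $D_k\le S_k+2<\infty$.

Conversely, suppose that $D_k<\infty$, and let $\rho,\sigma$ be inputs attaining it. Set $\sigma':=(\sigma+\pi^{\ox k})/2$. The state $\cN^{\ox k}(\rho)$ is supported within the support of $\cM^{\ox k}(\sigma)$, and hence within that of $\cM(\pi)^{\ox k}$. Therefore
\begin{align*}
\cN^{\ox k}(\rho)\le e^{k\Lambda}\cM(\pi)^{\ox k}\le2^J\cM^{\ox k}(\sigma').
\end{align*}
This shows that $D_k\le k\Lambda$ and that the inputs $\rho,\sigma'$ are feasible. Since $\sigma'\ge\sigma/2$, operator monotonicity of the logarithm bounds the relative entropy of their outputs by $D_k+\log2$. Eq.~\eqref{eq:riemann} then gives $S_k\le D_k+1$. We showed in the main text that $D_k$ is finite exactly when the exponent is finite. Combining $D_k-2\le S_k\le D_k+1$ and $D_k\le k\Lambda$ with Eq.~\eqref{eq:rate} proves Eq.~\eqref{eq:sdperror}.

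Averaging all variables over permutations of the $k$ copies preserves feasibility and the objective, so they may be taken permutation invariant. Invariant operators are symmetric tensors over the space of single-copy matrices. They can thus be identified with homogeneous polynomials of degree $k$ in at most $d^2$ variables. The maps $\cN^{\ox k}$ and $\cM^{\ox k}$ and the trace act on these polynomials by linear substitution, so for fixed $d$ their matrices can be computed in polynomially many operations. Applying (b) to each of the $O(J)$ semidefinite constraints gives the smaller program.
\end{proof}

By Eq.~\eqref{eq:sdperror}, an accuracy $\delta\in(0,1)$ is reached with $k=O(\delta^{-1}\log(2+\Lambda/\delta))$. For fixed dimensions, the size of the program is thus polynomial in $1/\delta$ and $\Lambda$.

Now suppose that the entries of $\cM$ have rational real and imaginary parts, and let $N$ be a common denominator for those of $\cM(\pi)$. The product of the nonzero eigenvalues of $\cM(\pi)$ is, up to sign, a nonzero coefficient of its characteristic polynomial. It is therefore at least $N^{-|B|}$. Each eigenvalue is at most one, so $\Lambda\le|B|\log N$, which for fixed dimensions is at most linear in the bit length of $\cM$. This proves the last assertion of Theorem~\ref{thm:stein}.

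For comparison, the size bound in~\cite{FFF25,FFF26} is stated for quantum relative entropy programs and depends only on $\delta$ and the dimensions. Ours is for a semidefinite program and depends on $\Lambda$ as well.

\end{document}
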